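# A Converse to the Equivalence Between Sparse Approximation and Support Vector Machines, for Decaying Translation Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi (1997) derived Support Vector Machines from a sparse approximation problem whose cost contains the distance between the model and the unknown target. The problem can be solved from samples because that distance is the norm of a Reproducing Kernel Hilbert Space (RKHS). We ask whether any other distance would do. Let $K$ be a continuous even function on $R^d$ with $K(0)=1$ that vanishes at infinity, and let its translates span a dense subspace of a Banach space of functions with bounded point evaluations. We show that, if the samples always determine a best approximation by the translates centered at the data points, then $K$ is positive definite, the space is its RKHS, and the norm is a multiple of the RKHS norm. Neither $K$ nor the norm is assumed to be smooth. The main step is that, for positive definite $K$ of this type, repeated corrections $f\mapsto f-f(x)K(\cdot-x)$ can bring any function of the RKHS arbitrarily close to any other of no larger norm. On open convex domains of dimension at least two, for kernels with a spectral density, we prove this for functions that change sign, and we show that on bounded domains other norms become possible.

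## 1 Introduction

An approximation technique should ideally minimize the distance between the model and the target function. Since the target is known only at a few points, this distance is usually replaced by a training error. Girosi (1997) found a case in which no replacement is needed. He modified Basis Pursuit De-Noising (Chen, Donoho and Saunders, 1995) by taking as dictionary the kernel functions centered at the data, and as distance the RKHS norm. For noiseless data the resulting problem depends on the target only through its samples, and it is the quadratic program of Support Vector Machines (SVM). Without the sparsity term, one recovers the classical fact that kernel interpolation is a best approximation in the RKHS norm (Golomb and Weinberger, 1959).

Girosi remarks that with the $L_2$ norm, or another Sobolev norm, the cost could not be computed. However, an algorithm needs only the minimizer, and a minimizer may be determined by the data even when the cost is not. In this paper we ask for which measures of error this happens. For translates of a continuous even function on $R^d$ that equals one at the origin and vanishes at infinity, the answer is that the RKHS is unavoidable. Among the Banach function spaces in which the dictionary is complete it is the only one that works, and even the positive definiteness of the kernel is forced. The proof uses only data sets with a single point, at which the target is zero.

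Two lines of earlier work are close to ours. The first characterizes inner product spaces of dimension at least three by the existence of projections of norm one (Kakutani, 1939; James, 1947). These theorems need projections onto all subspaces of a given dimension or codimension, and the local version of Ivanov, Mamaev and Nordskova (2023) needs an open set of subspaces. We have only a $d$-parameter family of hyperplanes in an infinite dimensional space.

The second line is that of converse representer theorems (Argyriou, Micchelli and Pontil, 2009; Dinuzzo and Schölkopf, 2012; Schlegel, 2018). They concern the regularizer rather than the error, and they allow arbitrary bounded linear functionals as data. Section 5 gives a kernel for which, with point data, the regularizer need not be a function of the RKHS norm although the error measure must be.

The paper is organized as follows. Section 2 formulates the question and reduces it to one inequality. Section 3 describes what repeated one-point corrections can do to a function. Section 4 derives the converse, and section 5 collects some remarks. Appendix A constructs a way of moving the zeros of a function, and appendix B uses it to prove the main technical result.

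## 2 Approximation Problems That Can Be Solved From the Data

All functions are real. Throughout the paper we assume that

$$K:R^d\to R \text{ is continuous and even},\qquad K(0)=1,\qquad K(x)\to0\ \text{ as } |x|\to\infty, \tag{1}$$

and we write $K_x=K(\cdot-x)$. We call $K$ *positive definite* if all the matrices $K(x_i-x_j)$ are positive semi-definite. In that case $\mathcal H$ denotes its RKHS, with norm $\|\cdot\|$ and reproducing property $\langle f,K_x\rangle=f(x)$.

The $K_x$ are then unit vectors that depend continuously on $x$. Every element of $\mathcal H$ is a uniform limit of combinations of them, so it is continuous and vanishes at infinity. Moreover $|K(x-y)|<1$ for $x\ne y$, since $K_x=\pm K_y$ would make $|K|$ periodic.

Let $\mathcal B$ be a vector space of functions containing the $K_x$. An *error measure* is a map $\Psi:\mathcal B\to[0,\infty)$ that vanishes at zero and nowhere else. Given distinct points $x_1,\dots,x_l$ and a target $f\in\mathcal B$, we set

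$$E[\mathbf a]=\Psi\Big(f-\sum_{i=1}^l a_iK_{x_i}\Big)$$

and consider the problem of best approximation together with its two sparse versions.

**Problem 2.1** *Minimize $E[\mathbf a]$.*

**Problem 2.2** *Given $b>0$, minimize $E[\mathbf a]$ subject to $\|\mathbf a\|_{L_1}\le b$.*

**Problem 2.3** *Given $\epsilon>0$, minimize $E[\mathbf a]+\epsilon\|\mathbf a\|_{L_1}$.*

A problem is *solvable from the data* if, for every choice of the points, of the values $y_i$ and of its parameter, there is one vector $\mathbf a$ that is a minimizer for all the targets with $f(x_i)=y_i$. The map from the data to $\mathbf a$ can be arbitrary.

Girosi's observation is the identity

$$\Big\|f-\sum_i a_iK_{x_i}\Big\|^2=\|f\|^2-2\sum_i a_iy_i+\sum_{i,j}a_ia_jK(x_i-x_j). \tag{2}$$

It shows that for $\Psi=\frac12\|\cdot\|^2$ all three problems are solvable from the data, and that problem 2.3 is the quadratic program of the noiseless SVM without offset. The offset is discussed in section 5.

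Suppose now that one of the three problems is solvable from the data for some $\Psi$, and define the *one-point correction*

$$Q_xf=f-f(x)K_x .$$

Take the data set with the single point $x$ and the value $0$. The target $0$ forces the solution to be $a=0$. The target $Q_xf$ gives the same data, so for it too $a=0$ is optimal. We compare with $a=-f(x)$, taking $b$ large in problem 2.2 and letting $\epsilon\to0$ in problem 2.3, and obtain

$$\Psi(Q_xf)\le\Psi(f)\qquad\text{for all } f\in\mathcal B \text{ and all } x . \tag{3}$$

The same argument applies to any finite penalty that is smallest at zero, including the number of non-zero coefficients.

## 3 Repeated One-Point Corrections

In this section $K$ is positive definite. Then $Q_x$ is the orthogonal projection of $\mathcal H$ onto the hyperplane $\{f(x)=0\}$, that is, a step of the method of Kaczmarz (1937). By (3), $\Psi$ is at most $\Psi(f)$ on the whole *orbit*

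$$O(f)=\{Q_{x_n}\cdots Q_{x_1}f:\ n\ge0,\ x_1,\dots,x_n\in R^d\}.$$

We therefore want to know how large this set is.

It is well known that projections onto slowly turning subspaces can rotate a vector with little loss of length (Aharonov and Vardi, 1980). This idea is used by Dinuzzo and Schölkopf (2012) and by Kopecká and Paszkiewicz (2017), who are free to choose the subspaces. Here the subspaces are prescribed, and we proceed indirectly.

Let $f\ne0$, let $C$ be the closed convex hull of $O(f)$, and let $\pi$ be the nearest point map onto $C$. The function

$$F(g)=\tfrac12\,\mathrm{dist}(g,C)^2$$

is Fréchet differentiable, and its gradient $Jg=g-\pi g$ is 1-Lipschitz (Moreau, 1965). Each $Q_x$ maps $C$ into itself. If $g(x)=0$, then $Q_x\pi g$ is a point of $C$ at least as close to $g$ as $\pi g$, so it equals $\pi g$. Hence the gradient preserves zeros:

$$g(x)=0\quad\Longrightarrow\quad (Jg)(x)=0 . \tag{4}$$

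We prove in appendix B (statement B.4) that a Lipschitz gradient with this property is radial: $Jg$ is a multiple of $g$ for every $g\neq0$. It follows that $F$ is constant along great circles, and therefore on spheres centered at the origin.

Since $F(f)=0$, every $h$ with $\|h\|=\|f\|$ belongs to $C$. Consequently $\sup_{g\in O(f)}\langle g,h\rangle\ge\|h\|^2$. For $g\in O(f)$ we have $\|g\|\le\|h\|$, and thus

$$\|g-h\|^2\le 2\|h\|^2-2\langle g,h\rangle .$$

So $h$ is in the closure of the orbit itself.

If instead $\|h\|<\|f\|$, choose $f'$ with $\|f'\|=\|f\|$ and $\|Q_0f'\|=\|h\|$. The closure of $O(f)$ contains $f'$ and is invariant under all the corrections. It therefore contains the closure of $O(Q_0f')$, and with it $h$. Since corrections never increase the norm, we have proved the following:

**Statement 3.1** *Let $K$ satisfy (1) and be positive definite. For every $f\in\mathcal H$ the closure of $O(f)$ is the ball $\{h\in\mathcal H:\|h\|\le\|f\|\}$.*

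## 4 A Converse to the Equivalence

### 4.1 Error measures on the RKHS

Let $K$ be positive definite, and let $\Psi$ be a lower semicontinuous error measure on $\mathcal H$ that satisfies (3). Statement 3.1 gives $\Psi(h)\le\Psi(f)$ whenever $\|h\|\le\|f\|$. Therefore

$$\Psi(f)=\varphi(\|f\|^2)\qquad\text{with }\varphi\text{ non-decreasing.} \tag{5}$$

Conversely, if (5) holds, a minimizer of (2) also minimizes $E$, with or without the constraint. Problems 2.1 and 2.2 are then solvable from the data.

Problem 2.3 also determines $\varphi$. Suppose that it is solvable from the data, and let $a_\epsilon$ be the solution for one point $x$ with value $y$. The targets $yK_x+r$ with $r(x)=0$ all give these data. If $\|r\|^2=\rho$, the minimum of the cost is

$$m_\rho(\epsilon)=\varphi\big(\rho+(y-a_\epsilon)^2\big)+\epsilon|a_\epsilon| .$$

As a minimum of affine functions of $\epsilon$, this is concave, with derivative $|a_\epsilon|$ almost everywhere. So $m_\rho-m_0$ does not depend on $\epsilon$.

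Comparison with $a=y$ shows that $m_\rho\to\varphi(\rho)$ as $\epsilon\to0$. Comparison with $a=0$ gives $m_\rho\le\varphi(\rho+y^2)$. Hence $a_\epsilon\to0$ as $\epsilon\to\infty$, and $m_\rho\to\varphi(\rho+y^2)$ by lower semicontinuity. Equating the two limits of $m_\rho-m_0$, we find

$$\varphi(\rho+y^2)=\varphi(\rho)+\varphi(y^2).$$

A monotone additive function is linear, and we conclude:

**Statement 4.1** *Let $K$ satisfy (1) and be positive definite, and let $\Psi$ be a lower semicontinuous error measure on $\mathcal H$. The following are equivalent:*

1. *problem 2.1 is solvable from the data;*
2. *problem 2.2 is solvable from the data;*
3. *inequality (3) holds;*
4. *$\Psi$ is a non-decreasing function of the RKHS norm.*

*Problem 2.3 is solvable from the data if and only if $\Psi=c\|\cdot\|^2$ for some $c>0$.*

Thus, under these assumptions, if problem 2.3 is solved by any algorithm that sees only the samples, then it is the SVM problem, up to a rescaling of $\epsilon$.

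### 4.2 Arbitrary Banach spaces

We now assume only (1), so that no Hilbert space is given. Let $\mathcal B$ be a Banach space of functions on $R^d$ with bounded point evaluations, in which the $K_x$ span a dense subspace. Suppose that its norm $\|\cdot\|_{\mathcal B}$ satisfies (3).

We first show that $K$ is positive definite, using the energy argument that goes back to the analysis of the Gauss–Seidel method by Reich (1949). Let $G_{ij}=K(x_i-x_j)$ and $q(\mathbf a)=\mathbf a\cdot G\mathbf a$, and suppose that $q(\mathbf a)<0$ for some $\mathbf a$.

The values of $\sum_j a_jK_{x_j}$ at the points $x_i$ form the vector $G\mathbf a$. The correction $Q_{x_i}$ subtracts $(G\mathbf a)_i$ from $a_i$, and this lowers $q$ by $(G\mathbf a)_i^2$. Denoting the pseudoinverse by $G^+$, we have

$$|q(\mathbf a)|=|G\mathbf a\cdot G^+G\mathbf a|\le M\max_i (G\mathbf a)_i^2,$$

where $M$ depends only on $G$. If we always correct at a point with the largest absolute value, $q$ stays negative and $|q|$ is multiplied at each step by at least $1+1/M$. The values $G\mathbf a$ are then unbounded. This contradicts (3) and the boundedness of the evaluations, so $K$ is positive definite.

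Next we show that $\mathcal H\subset\mathcal B$. Put $c=\|K_0\|_{\mathcal B}$ and let $h\in\mathcal H$. By statement 3.1 and (3), the orbit of $\|h\|K_0$ contains a finite combination $h_1$ of translates with

$$\|h-h_1\|\le\tfrac12\|h\|,\qquad \|h_1\|_{\mathcal B}\le c\|h\| .$$

Repeating this with $h-h_1$, and so on, we write $h=\sum_n h_n$ in $\mathcal H$, with $\sum_n\|h_n\|_{\mathcal B}\le2c\|h\|$. The series also converges in $\mathcal B$, and the two sums agree at every point. Hence $h\in\mathcal B$ and $\|h\|_{\mathcal B}\le2c\|h\|$.

The norm of $\mathcal B$ is therefore a continuous error measure on $\mathcal H$. By statement 4.1 and homogeneity it equals $c\|\cdot\|$ there. So $\mathcal H$ is closed in $\mathcal B$, and it is also dense. This gives our main result:

**Statement 4.2** *Let $K$ satisfy (1). Let $\mathcal B$ be a Banach space of functions on $R^d$ with bounded point evaluations, in which the translates of $K$ span a dense subspace. Best approximation in the norm of $\mathcal B$ (problem 2.1) is solvable from the data if and only if $K$ is positive definite, $\mathcal B$ is its RKHS, and the norm of $\mathcal B$ is a constant multiple of the RKHS norm. The same holds for problem 2.2.*

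### 4.3 Convex domains

Let $d\ge2$, and restrict the data points to a non-empty open convex set $\Omega$. We assume that $K$ has a *spectral density*, meaning that it is the Fourier transform of a non-negative integrable function. Distinct translates are then linearly independent. The closed span $\mathcal H_\Omega$ of the $K_x$ with $x\in\Omega$ is identified, by restriction, with the RKHS on $\Omega$.

Let $\Sigma\subset\mathcal H_\Omega$ be the set of functions that take both signs on $\Omega$. It is the union of the open convex cones $\{f(z)>0>f(z')\}$. Any two of these cones meet a third one defined by two new points. Hence $\Sigma$ is connected, and two elements of $\Sigma$ of equal norm can be joined in $\Sigma$ by a piecewise smooth path of constant norm.

For $f\in\Sigma$ we construct $C$, $F$ and $J$ as in section 3, using only corrections at points of $\Omega$. Then (4) holds for $x\in\Omega$, and $J$ maps $\mathcal H_\Omega$ into itself. By the second part of statement B.4, $Jg$ is a multiple of $g$ for all $g\in\Sigma$. So $F$ is constant along the paths above, and as before the closure of the orbit contains every $h\in\Sigma$ with $\|h\|=\|f\|$.

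To lower the norm, fix $x\in\Omega$ and a unit vector $r\in\Sigma$ with $r(x)=0$. For all small $t$ the function $r+tK_x$ is in $\Sigma$, and $Q_x$ sends it to $r$. The norm can thus be multiplied by any factor slightly less than one and, by repetition, by any factor in $(0,1)$.

On a bounded domain the remaining functions behave differently. A measure on $\overline\Omega$ that annihilates $\mathcal H$ has an analytic Fourier transform vanishing on a set of positive measure, so it is zero. Hence the restrictions of $\mathcal H$ are dense in $C(\overline\Omega)$, and there is a unit vector $p\in\mathcal H_\Omega$ with $p\ge\gamma$ on $\Omega$, for some $0<\gamma<1$. Define

$$\|g\|_*=\max\Big(\|g\|,\ \frac{|\langle g,p\rangle|}{\sqrt{1-\gamma^2}}\Big). \tag{6}$$

If $g(x)=0$ for some $x\in\Omega$, then $|\langle g,p\rangle|=|\langle g,Q_xp\rangle|\le\sqrt{1-\gamma^2}\,\|g\|$, and so $\|g\|_*=\|g\|$. This applies to every interpolation residual. Since $\|\cdot\|_*\ge\|\cdot\|$, the interpolant is a best approximation in the new norm too, although $\|p\|_*>\|p\|$.

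**Statement 4.3** *Let $d\ge2$, let $K$ satisfy (1) and have a spectral density, and let $\Omega$ be non-empty, open and convex. If $f,h\in\mathcal H_\Omega$ both change sign on $\Omega$ and $\|h\|\le\|f\|$, corrections at points of $\Omega$ bring $f$ arbitrarily close to $h$. Consequently, a lower semicontinuous error measure on $\mathcal H_\Omega$ for which problem 2.1 is solvable from data in $\Omega$ is a non-decreasing function of the RKHS norm on the functions that change sign. If $\Omega$ is bounded, it need not be a function of that norm on all of $\mathcal H_\Omega$.*

## 5 Conclusions and remarks

We have shown that, for dictionaries satisfying (1) and data anywhere in $R^d$, the RKHS norm in Girosi's sparse approximation problem cannot be replaced by that of any other Banach function space in which the dictionary is complete. We add a few comments.

- Taking $h=\|f\|K_z$ in statement 3.1 gives a formula for the RKHS norm that involves only values of functions:
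$$\|f\|=\sup_{n,\;x_1,\dots,x_n}\big|(Q_{x_n}\cdots Q_{x_1}f)(z)\big|\qquad\text{for all } f\in\mathcal H,\ z\in R^d .$$

- The functions in $O(f)$ are the residuals of the on-line algorithm that, after each example $x$, adds to its model the prediction error times $K_x$. Its squared errors sum to at most $\|f\|^2$ (Cesa-Bianchi, Long and Warmuth, 1996). For the kernels of statement 3.1 this bound is sharp for *every* target, and it can be almost exhausted in one step. There are inputs on which the squared errors sum to as little as we wish, after which the error at a prescribed point is almost $\|f\|$.

- The RKHS norm appears on both sides of Girosi's equivalence, as an error measure and as a regularizer, and the two roles are different. For $K(x)=e^{-|x|}$ on the line, the interpolant $s$ of $f$ satisfies $s''=s$ away from the data points, so $|s|$ is largest at one of them and $\|s\|_\infty\le\|f\|_\infty$. The regularizer $\|f\|^2+\|f\|_\infty^2$ therefore still leads to kernel expansions. As an error measure it is excluded by statement 4.1.

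- In the same example $s$ is within a factor 2 of the best uniform approximation. Our results concern exact minimizers, and do not extend to minimizers up to a constant factor.

- Continuity and decay cannot be dropped from (1). If $K$ is the indicator function of the origin, problem 2.1 is solvable from the data in every space $\ell_p(R^d)$, $1\le p<\infty$. If $K(x)=(1+e^{-|x|^2})/2$, the RKHS contains the constants, and (6) with a constant function $p$ is a counterexample.

- To account for the offset of the SVM, Girosi imposes $\sum_i a_i=0$, and his solution then depends only on the differences $y_i-y_j$. In the setting of statement 4.1, requiring such a solution again implies (5). Indeed, two points with equal values give (3) with $Q_x$ replaced by the orthogonal projection onto $\{f(x)=f(z)\}$. The gradient $J$ constructed from these projections preserves their ranges and is 1-Lipschitz, so $|Jg(x)-Jg(z)|\le|g(x)-g(z)|$. Letting $|z|\to\infty$ gives (4), and the rest of section 3 applies to the new projections.

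- The proof gives no bound on the number of corrections needed in statement 3.1. We have not treated kernels that are not translation invariant, nor bounded intervals of the line.

## A Moving the Zeros of a Function

In both appendices $K$ satisfies (1) and is positive definite, and $\Omega\subset R^d$ is open. The function $F:\mathcal H\to R$ is Fréchet differentiable, and its gradient $J$ is 1-Lipschitz and satisfies (4) for $x\in\Omega$. Comparing $Jg$ with $JQ_xg$, we get

$$|Jg(x)|\le\|g-Q_xg\|=|g(x)|,\qquad x\in\Omega. \tag{7}$$

Fix a unit vector $\theta$. The translations $U_tf=f(\cdot-t\theta)$ form a strongly continuous orthogonal group. We write $U_t=e^{-tD}$, where $D$ is skew-adjoint, and we give its domain $\mathcal D$ the graph norm. For $f\in\mathcal D$, $Df$ is the derivative of $f$ in the direction $\theta$. Convergence in $\mathcal D$ implies uniform convergence of $f$ and $Df$. A zero $x\in\Omega$ of $f\in\mathcal D$ is called *simple* if $Df(x)\ne0$.

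### A.1 The transport

Let $Y$ be a finite set, $W_Y$ the subspace of functions vanishing on $Y$, and $Q$ the orthogonal projection onto $W_Y$. We construct a parallel transport between such subspaces, in the manner of Kato (1950). Since $K$ may be non-differentiable, we rely on a theorem of Stenger (1968):

*If $S$ is self-adjoint and $Q$ is the orthogonal projection onto a closed subspace $W$ of finite codimension, then $QS$, with domain $\mathrm{dom}\,S\cap W$, is densely defined and self-adjoint in $W$.*

Applied to $iD$ on the complexification of $\mathcal H$, it shows that $A=QD$, with domain $\mathcal D\cap W_Y$, is skew-adjoint in $W_Y$. On this domain the graph norms of $A$ and $D$ are equivalent, because both are complete and one dominates the other. Define

$$T_t=U_te^{tA}.$$

This is a linear isometry of $W_Y$ onto $W_{Y+t\theta}$. The map $(t,f)\mapsto T_tf$ is continuous in the norm of $\mathcal H$ and, on $\mathcal D\cap W_Y$, in the norm of $\mathcal D$. For $f\in\mathcal D\cap W_Y$ the path $T_tf$ is $C^1$ in $\mathcal H$, and

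$$\frac d{dt}T_tf=-U_t(\mathrm{Id}-Q)De^{tA}f\ \in\ \mathrm{span}\{K_{y+t\theta}:y\in Y\}. \tag{8}$$

Suppose that $Y+s\theta\subset\Omega$ for all $s$ between $0$ and $t$. By (4), the gradient of $F$ along the path is orthogonal to the velocity (8), so $F(T_tf)=F(f)$. By density this holds on all of $W_Y$. We take gradients within $W_Y$, recalling that $J$ preserves both $W_Y$ and $W_{Y+t\theta}$, and obtain

$$JT_tf=T_tJf,\qquad f\in W_Y . \tag{9}$$

### A.2 Three zeros in general position

We call a set $X=\{x_1,x_2,x_3\}$ *regular* if $K(x_i-x_j)\ne0$ for all $i,j$, and the six functionals $f(x_i)$, $Df(x_i)$ are linearly independent on $\mathcal D$. The first condition holds whenever the points are close together.

To check the second, write $K(x)=\int e^{i\omega\cdot x}d\mu(\omega)$ by Bochner's theorem. The functions $\int e^{i\omega\cdot x}u(\omega)\,d\mu(\omega)$, with $u$ bounded and compactly supported, have real and imaginary parts in $\mathcal D$. A linear relation among the six functionals therefore gives

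$$\sum_{j=1}^3(\alpha_j+i\beta_j\,\omega\cdot\theta)\,e^{i\omega\cdot x_j}=0\qquad\mu\text{-almost everywhere.}$$

For distinct points this forces all the coefficients to vanish in two cases:

- *The points lie on a line of direction $\theta$.* Up to a non-vanishing factor, the sum is an exponential polynomial in $\omega\cdot\theta$, and a non-trivial one has countably many zeros. The distribution of $\omega\cdot\theta$ has no atoms, because its Fourier transform $K(t\theta)$ tends to zero.
- *$K$ has a spectral density.* A non-trivial sum is a non-zero analytic function of $\omega$, so its zero set has Lebesgue measure zero.

Now let $X$ be regular, let $I\ni0$ be a compact interval with $X+I\theta\subset\Omega$, and let $A$ and $T_t$ correspond to $Y=X$. Let $\mathcal A$ be the space of vectors with bounded spectral support for $A$. It is invariant under $e^{tA}$ and dense in $\mathcal D\cap W_X$ in the graph norm. For $f\in\mathcal A$ the slopes

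$$c_i(t,f)=(DT_tf)(x_i+t\theta)=(De^{tA}f)(x_i)$$

are linear in $f$ and analytic in $t$.

By regularity and density, $c(0,\cdot)$ maps $\mathcal A$ onto $R^3$. By invariance, so does every $c(t,\cdot)$. By compactness, any given element of $\mathcal A$ lies in a finite dimensional subspace $M\subset\mathcal A$ that $c(t,\cdot)$ maps onto $R^3$ for all $t$ in a neighborhood of $I$.

For $i\ne j$, the pairs $(t,f)$ with $t$ in this neighborhood, $f\in M$ and $c_i=c_j=0$ form a smooth manifold of dimension $\dim M-1$. Its projection onto $M$ has measure zero, as do the hyperplanes $c_i(0,f)=0$. For $f$ outside these null sets, no two slopes vanish together, and each has finitely many zeros in $I$. We have shown:

**Statement A.1** *Let $X$ be regular and $X+I\theta\subset\Omega$. There is a subset of $\mathcal D\cap W_X$, dense in $W_X$, whose elements $f$ have the following property. For every $t\in I$ at least two of the zeros $x_i+t\theta$ of $T_tf$ are simple, and for all but finitely many $t\in I$ all three are.*

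## B Gradients That Preserve Zeros

If $F$ were twice differentiable, (4) would make $K_x$ an eigenvector of its Hessian at every $f$ that vanishes at $x$. Two such eigenvectors that are not orthogonal have the same eigenvalue $\lambda$. We will show that $\lambda$ does not change as the zeros move, and deduce that $Jf=\lambda f$ wherever they pass. Since $J$ is only Lipschitz, we first need a substitute for the Hessian.

### B.1 A substitute for the Hessian

Fix a free ultrafilter on the positive integers. Every bounded sequence in $\mathcal H$ has a weak limit along it. For $f,v\in\mathcal H$, let $L_f(v)$ and $\psi_f(v)$ be the limits along this ultrafilter of

$$L^n_f(v)=n\big[J(f+v/n)-Jf\big],\qquad \psi_f^n(v)=n^2\big[F(f+v/n)-F(f)-\langle Jf,v\rangle/n\big].$$

The map $L_f$ is 1-Lipschitz and vanishes at zero, but it may be non-linear. The inequality

$$|\psi^n_f(v+w)-\psi^n_f(v)-\langle L^n_f(v),w\rangle|\le\tfrac12\|w\|^2$$

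passes to the limit, so $L_f$ is the gradient of $\psi_f$.

For real $\lambda$ define the linear subspace

$$E_\lambda(f)=\{e:\ \langle L_f(v),e\rangle=\lambda\langle v,e\rangle\ \text{ for all } v\in\mathcal H\}.$$

If $e\in E_\lambda(f)$, integration along $e$ gives $\psi_f(v+e)-\psi_f(v)=\lambda\langle v,e\rangle+\lambda\|e\|^2/2$. Taking the gradient at $v=0$, we obtain

$$L_f(e)=\lambda e,\qquad e\in E_\lambda(f). \tag{10}$$

We also have a chain rule. If $g_t$ is a $C^1$ path in $\mathcal H$ and $z\in R^d$, the function $t\mapsto Jg_t(z)$ is locally Lipschitz. Since $g_{t+1/n}=g_t+\dot g_t/n+o(1/n)$,

$$\frac d{dt}\,Jg_t(z)=L_{g_t}(\dot g_t)(z)\qquad\text{for almost every } t. \tag{11}$$

Let now $x$ be a simple zero of $f\in\mathcal D$, and let $v,v'\in\mathcal H$ satisfy $v(x)=v'(x)$. Since $f$ changes sign at $x$, the function $f+v/n$ has, for large $n$, a zero $x_n\in\Omega$ with $x_n\to x$. Put $w_n=L^n_f(v)-L^n_f(v')$. By (4) and (7),

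$$|w_n(x_n)|\le n\,|(f+v'/n)(x_n)|=|v'(x_n)-v(x_n)|\to0 .$$

Also $|w_n(x)-w_n(x_n)|\le\|v-v'\|\,\|K_x-K_{x_n}\|\to0$. Therefore $L_f(v)(x)$ depends only on $v(x)$. We write it as $\alpha(v(x))$, where $\alpha$ is Lipschitz and $\alpha(0)=0$.

If $y\neq x$ is another simple zero, then in the same way $L_f(v)(y)=\beta(v(y))$. Suppose that $\kappa=K(x-y)\ne0$. The partial derivatives of $\psi_f(sK_x+tK_y)$ are $\alpha(s+\kappa t)$ and $\beta(\kappa s+t)$. Equality of the mixed distributional derivatives gives

$$\kappa\,\alpha'(s+\kappa t)=\kappa\,\beta'(\kappa s+t)\qquad\text{almost everywhere.}$$

Since $|\kappa|<1$, the two arguments are independent coordinates of the plane. So $\alpha'$ and $\beta'$ equal one and the same constant, which proves:

**Statement B.1** *If $x\ne y$ are simple zeros of $f\in\mathcal D$ and $K(x-y)\ne0$, there is a number $\lambda$ such that $K_x,K_y\in E_\lambda(f)$.*

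We call $\lambda$ the *eigenvalue* of these zeros. By (10), it is determined by $f$ and either one of them.

### B.2 Moving one zero

Let $f,x,y$ be as in statement B.1. Choose short segments of direction $\theta$ around $x$ and $y$, contained in $\Omega$, on which $Df$ is bounded away from zero. Every $h$ in a small neighborhood $N_0$ of $f$ in $\mathcal D$ has exactly one zero on each segment. These zeros $x(h)$ and $y(h)$ depend continuously on $h$ and satisfy the assumptions of statement B.1. Let $\lambda(h)$ be their eigenvalue, and put

$$e(h)=Q_{x(h)}K_{y(h)} .$$

This vector is non-zero, depends continuously on $h$, vanishes at $x(h)$, and belongs to $E_{\lambda(h)}(h)$.

Let $T^h_t$ be the transport for the single point $x(h)$, and let $h_t=T^h_th$. The operator $T^h_t$ is obtained from $T^f_t$ by conjugation with the translation from $x$ to $x(h)$. Hence $h_t$ is continuous in $(h,t)$ with values in $\mathcal D$. Likewise the number

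$$\langle T^h_te(h),\,e(h_t)\rangle \tag{12}$$

is continuous near $(f,0)$, where it equals $\|e(f)\|^2>0$. We can therefore choose $\delta>0$ and a neighborhood $N$ of $f$ such that, for $h\in N$ and $|t|\le2\delta$, the number (12) is non-zero and

$$h_t\in N_0,\qquad x(h_t)=x(h)+t\theta,\qquad |x(h)-x|<\delta .$$

Both $h$ and $e(h)$ vanish at $x(h)$, so (9) and (10) give

$$L_{h_t}\big(T^h_te(h)\big)=T^h_tL_h\big(e(h)\big)=\lambda(h)\,T^h_te(h).$$

Take the scalar product with $e(h_t)\in E_{\lambda(h_t)}(h_t)$. The left side becomes $\lambda(h_t)$ times (12), and the right side becomes $\lambda(h)$ times (12). Thus $\lambda(h_t)=\lambda(h)$.

By (8), $\dot h_t$ is a multiple of $K_{x(h_t)}$, so it belongs to $E_{\lambda(h)}(h_t)$. Equations (10) and (11) then show that the function $Jh_t-\lambda(h)h_t$ does not depend on $t$. It vanishes at $x(h)+t\theta$ for every $|t|\le2\delta$, and we conclude:

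**Statement B.2** *Under the assumptions of statement B.1, there are $\delta>0$ and a neighborhood $N$ of $f$ in $\mathcal D$ such that, for all $h\in N$, $Jh=\lambda(h)h$ on the segment $x+(-\delta,\delta)\theta$.*

### B.3 Moving three zeros

Let $X$, $I$ and $f$ be as in statement A.1, and write $f_t=T_tf$. For each $t\in I$, the simple zeros of $f_t$ in $X+t\theta$ have a common eigenvalue $\lambda_t$. For almost every $t$ all three zeros are simple, and then $\dot f_t\in E_{\lambda_t}(f_t)$ by (8). So, for every $z$,

$$\frac d{dt}\,Jf_t(z)=\lambda_t\,\dot f_t(z)\qquad\text{for almost every } t\in I. \tag{13}$$

Fix $t_0\in I$, and apply statement B.2 to $f_{t_0}$ and two of its simple zeros in $X+t_0\theta$. The resulting segment contains a point $z$ with $f_{t_0}(z)\ne0$. For $t$ near $t_0$ we have $f_t\in N$ and $\lambda(f_t)=\lambda_t$, hence

$$Jf_t(z)=\lambda_tf_t(z).$$

This shows that $\lambda_t$ is Lipschitz near $t_0$. Differentiating and comparing with (13), we find that $\dot\lambda_t=0$ almost everywhere near $t_0$. So $\lambda_t$ is locally constant, and equals a single number $\lambda$ on $I$.

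By (13), $Jf_t-\lambda f_t$ does not depend on $t$. It vanishes on $X+t\theta$, and therefore $Jf=\lambda f$ on $X+I\theta$. Eliminating $\lambda$ gives an identity that is continuous in $f$, and so extends by density to all of $W_X$:

**Statement B.3** *Let $X$ be regular, and let $I\ni 0$ be a compact interval with $X+I\theta\subset\Omega$. Every $f\in\mathcal H$ that vanishes on $X$ satisfies*

$$f(z)\,Jf(z')=f(z')\,Jf(z)\qquad\text{for all } z,z'\in X+I\theta. \tag{14}$$

### B.4 The gradient is radial

First let $\Omega=R^d$. Take any $f\in\mathcal H$ and $z\ne z'$, and let $\theta$ be the direction of $z'-z$. For a fixed small $r>0$, all the sets

$$X_s=z+\{s,\ s+r,\ s+2r\}\,\theta$$

are regular, by the first case of section A.2. Choosing $I$ large, we see that the orthogonal projection of $f$ onto $W_{X_s}$ satisfies (14) at $z,z'$. As $s\to\infty$ this projection tends to $f$, because the kernel matrix of $X_s$ is fixed and the values of $f$ on $X_s$ tend to zero. So $f$ itself satisfies (14) at every pair of points.

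Next let $d\ge2$, let $\Omega$ be convex, and let $K$ have a spectral density. Suppose that $z,z'\in\Omega$ and $f(z)>0>f(z')$. Take $\theta$ as before, and a unit vector $u$ orthogonal to it. For large $n$ the segment $[z,z']+u/n$ contains a zero $z_n$ of $f$, and a subsequence of these zeros converges to a zero $x\in[z,z']$.

Define $I$ by $x+I\theta=[z,z']$. For two different large indices $m,n$ of the subsequence, the set $X=\{x,z_m,z_n\}$ is regular, by the second case of section A.2, and $X+I\theta\subset\Omega$. Statement B.3 gives

$$\frac{Jf(z)}{f(z)}=\frac{Jf(z')}{f(z')} .$$

Since this holds for every pair of points with opposite signs, the ratio is constant on the part of $\Omega$ where $f\ne0$. On the rest of $\Omega$, $Jf$ vanishes by (4). This proves the result used in sections 3 and 4.3:

**Statement B.4** *Let $K$ satisfy (1) and be positive definite, and let $J$ be a 1-Lipschitz gradient on $\mathcal H$ that satisfies (4) for $x\in\Omega$.*

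1. *If $\Omega=R^d$, then $Jf$ is a multiple of $f$ for every $f\ne0$.*
2. *If $d\ge2$, $\Omega$ is open and convex, and $K$ has a spectral density, then $Jf$ agrees on $\Omega$ with a multiple of $f$, for every $f$ that changes sign on $\Omega$.*

## References

[1] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21:2235–2240, 1980.

[2] A. Argyriou, C.A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

[3] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7:604–619, 1996.

[4] S. Chen, D. Donoho, and M. Saunders. Atomic decomposition by basis pursuit. Technical Report 479, Department of Statistics, Stanford University, 1995.

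[5] F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. arXiv:1205.1928, 2012.

[6] F. Girosi. An equivalence between sparse approximation and Support Vector Machines. A.I. Memo 1606, MIT Artificial Intelligence Laboratory, 1997.

[7] M. Golomb and H.F. Weinberger. Optimal approximation and error bounds. In R.E. Langer, editor, *On Numerical Approximation*. University of Wisconsin Press, 1959.

[8] S. Ivanov, D. Mamaev, and A. Nordskova. Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem. arXiv preprint, 2023.

[9] R.C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53:559–564, 1947.

[10] S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A*, 35:355–357, 1937.

[11] S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16:93–97, 1939.

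[12] T. Kato. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5:435–439, 1950.

[13] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel Journal of Mathematics*, 219:271–286, 2017.

[14] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[15] E. Reich. On the convergence of the classical iterative method of solving linear simultaneous equations. *Annals of Mathematical Statistics*, 20:448–451, 1949.

[16] K. Schlegel. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605, 2018.

[17] W. Stenger. On the projection of a selfadjoint operator. *Bull. Amer. Math. Soc.*, 74:369–372, 1968.
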